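# Should Every Neighbor Be Heard? The Role of Weights in Competition-Based Resilience

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ballotta, Como, Shamma and Schenato protect distributed averaging from misbehaving agents by running the Friedkin–Johnsen dynamics and tuning its competition parameter. We ask how much is gained by also designing the weights, when geometry fixes which agents can communicate. For $N$ agents on a two-dimensional lattice with diagonal links, we determine the optimal worst-case error up to logarithmic factors. It is $N^{1/2}$ if the weights are reciprocal and every lattice link has weight bounded away from zero. It is $N^{1/4}$ if only one of these two requirements is imposed. If neither is imposed, it is $O(\log^2N)$, and this is achieved by a design in which each agent essentially listens to at most two neighbors. The lower bounds hold for arbitrary site-dependent weights.

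## I. Introduction

An averaging network gives every member a voice, and a member that never updates its state can drown out all the others. Ballotta *et al.* [1] counter this with the Friedkin–Johnsen (FJ) dynamics [2], in which each regular agent keeps a weight $\lambda$ on its own observation. They show that an intermediate $\lambda$ can beat both full collaboration and full competition.

Their analysis takes the nominal weights as given. In a spatially deployed network, the communication range is fixed by the hardware, but the weights are free. Two conventions usually guide their choice: make them symmetric, and give some weight to every nearby agent. We ask what these conventions cost in resilience.

### A. Related Literature

Most resilient consensus protocols filter suspicious messages nonlinearly [3], [4]. Within the FJ model, recent work addresses attacks on networks of language-model agents [5] and the design of susceptibilities for collective estimation [6]. The influence of a stubborn agent is a hitting probability of a random walk [7], which underlies harmonic influence centrality [8].

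Scaling laws for translation-invariant consensus on tori are given in [9]. Breaking reciprocity is known to accelerate Markov chains [10], [11]. To our knowledge, the optimal error of [1] over site-dependent weights has not been studied.

### B. Novel Contribution

We optimize the weights and $\lambda$ jointly, against the worst placement of a fixed number of misbehaving agents. Up to logarithmic factors, the optimal error is as follows.

| | All lattice links used | Links may be dropped |
|---|---|---|
| **Reciprocal weights** | $N^{1/2}$ | $N^{1/4}$ |
| **Non-reciprocal weights** | $N^{1/4}$ | $1$ |

Thus each convention costs a factor of about $N^{1/4}$. The top-left entry and the upper bound in the bottom-left entry are routine. The new results are the two $N^{1/4}$ lower bounds and the construction that attains the right column.

### C. Organization of the Article

Section II states the problem and Section III gives the results. Section IV compares them with earlier work, and Section V concludes. The detailed proofs are in the Appendix.

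## II. Setup and Problem Formulation

The $N=n^2$ agents occupy the torus $\mathcal V=\mathbb Z_n^2$, where $n$ is a large power of two. Let $|i-j|$ denote the sup-distance. Two agents are *linked* if $|i-j|=1$. The horizontal and vertical links are called *lattice links*.

**Assumption 1** (Nominal weights). The matrix $W$ is irreducible and doubly stochastic, and $W_{ij}=0$ unless $i$ and $j$ are linked.

Fix $w\in(0,1/8]$. We call $W$ *reciprocal* if $W=W^\top$. We call it *elliptic* if $W_{ij}\ge w$ on every lattice link, in both directions.

### A. Misbehaving Agents

A set $\mathcal M$ of $M\ge1$ agents misbehaves, and $\mathcal R=\mathcal V\setminus\mathcal M$. As in [1], for $\lambda\in(0,1]$,
$$
\begin{aligned}
x_i(k+1)&=\lambda\theta_i+(1-\lambda)\sum_jW_{ij}x_j(k), && i\in\mathcal R,\\
x_m(k)&=\theta_m+v_m+\eta_m(k), && m\in\mathcal M,
\end{aligned}
$$
with $x_i(0)=\theta_i$ for $i\in\mathcal R$.

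**Assumption 2** (Observations and misbehavior). The observations $\theta$, the bias $v$ and the noises $\eta(k)$ have zero mean and are mutually uncorrelated. The covariance of $\theta$ lies between $c_1I$ and $c_2I$, where $c_1>0$. The covariance of $v$ and the common covariance of the $\eta(k)$ are at most $c_2I$.

### B. Performance Metric

Let $\bar\theta_{\mathcal R}$ be the average of the regular observations. We use the consensus error of [1] for the worst placement:
$$
e(W,\lambda)=\max_{|\mathcal M|=M}\ \lim_{k\to\infty}\mathbb E\sum_{i\in\mathcal R}\big(x_i(k)-\bar\theta_{\mathcal R}\big)^2 .
$$
For a class of weights, $e^*$ denotes the infimum of $e(W,\lambda)$ over that class and over $\lambda\in(0,1]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $M,w,c_1,c_2$.

## III. Resilient Weight Design

### A. Computation of the Consensus Error

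Define
$$
G=(I-(1-\lambda)W)^{-1},\qquad L=\lambda G,\qquad h_{im}=G_{im}/G_{mm}.
$$
Consider the random walk with transition matrix $W$, killed with probability $\lambda$ before each step. Started at $i$, it is killed at $j$ with probability $L_{ij}$, and it visits $m$ with probability $h_{im}$. Set
$$
F(\lambda)=\|L\|_{\mathrm F}^2,\qquad K(\lambda)=\max_m\sum_ih_{im}^2 .
$$

**Lemma 1** (Competition and deception). *For every doubly stochastic $W$, we have $1+e(W,\lambda)\asymp F(\lambda)+K(\lambda)$. Moreover, $F$ is nondecreasing and $K$ is nonincreasing in $\lambda$.*

*Proof.* See Appendix B. ∎

In words, $F$ is the cost of averaging too few observations, and $K$ is the cost of trusting a misbehaving agent. Under Assumption 1, $F(1)=N$ and $K(0^+)=N$, so both extremes cost order $N$ whatever the weights.

### B. Performance vs. Weights

**Theorem 1** (Optimal error). *Under Assumptions 1 and 2, the following hold.*

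*(a) Over reciprocal elliptic weights, $N^{1/2}/\log^2N\lesssim e^*\lesssim N^{1/2}$.*

*(b) Over elliptic weights, $N^{1/4}/\log^{16}N\lesssim e^*\lesssim N^{1/4}$.*

*(c) Over reciprocal weights, $N^{1/4}/\log^{1/2}N\lesssim e^*\lesssim N^{1/4}\log^3N$.*

*(d) Over all weights, $e^*\lesssim\log^2N$.*

*The upper bounds are attained with $\lambda=N^{-1/2}$ in (a), (b) and (d), and with $\lambda=N^{-3/4}$ in (c).*

The theorem rests on three propositions.

**Proposition 1** (Cost of reciprocity). *If $W$ is reciprocal, then $F(\lambda)K(\lambda)^3\gtrsim N/\log^2N$ for every $\lambda$.*

*Proof.* See Appendix C. ∎

**Proposition 2** (Cost of ellipticity). *If $W$ is elliptic, then $F(1/n)\gtrsim\sqrt n/\log^{14}n$.*

*Sketch of proof.* The quantity $F(1/n)$ controls the intersections of two walks of length about $n$. A topological argument shows that two walks through a common agent often have a nonzero signed crossing number. An entropy argument shows that few pairs of walks can have one. Hence walks that meet must meet many times. The full proof is in Appendix D. ∎

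**Proposition 3** (Switching networks). *There is a doubly stochastic matrix $P$, supported on links, with $F(1/n)+K(1/n)\lesssim\log^2n$. Each of its rows has either one entry equal to $1$ or two entries equal to $1/2$. There is also a symmetric stochastic matrix, supported on links, with $F(n^{-3/2})+K(n^{-3/2})\lesssim\sqrt n\log^3n$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 1.* By Lemma 1, it suffices to estimate $F+K$.

Lemma A.2(iii) gives the upper bounds in (a) and (b), and Proposition 3 gives those in (c) and (d). The matrices of Proposition 3 become irreducible after mixing in an arbitrarily small multiple of the uniform weights. This preserves the bounds, since $F$ and $K$ are continuous in $W$.

Proposition 1 gives the lower bound in (c). For (a) and (b), monotonicity yields
$$F(\lambda)+K(\lambda)\ge\min\{F(1/n),K(1/n)\}.$$
At $\lambda=1/n$ we have $F=\|G\|_{\mathrm F}^2/N$, so Lemma A.2(i) gives
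$$K\ge F/\max_mG_{mm}^2\gtrsim F/\log^2n.$$
Lemma A.2(ii) and Proposition 2 complete the proof. ∎

### C. Network Connectivity vs. Resilience

**Corollary 1** (Extra links can hurt). *Let $P$ be as in Proposition 3, and let $U$ put weight $1/8$ on every link. Then $e(P,1/n)\lesssim\log^2N$. However, for every fixed $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$ such that*
$$
\inf_\lambda e\big((1-\varepsilon)P+\varepsilon U,\lambda\big)\ge c_\varepsilon N^{1/4}/\log^{16}N .
$$

*Proof.* The first claim follows from Lemma 1. The mixture is elliptic with $w=\varepsilon/8$, so Theorem 1(b) gives the second. ∎

**Remark 1** (Why dropping links helps). If the four sides of a square are unused, its two diagonals form an overpass, where two streams of information cross without mixing. The matrix $P$ uses overpasses to bring distant streams together at every scale. Ellipticity makes every overpass leak.

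## IV. Comparison with Existing Literature

The results of [1] locate the optimal $\lambda$ for given weights, but do not estimate the optimal error as the network grows. The experiments there, with uniform weights, indicate that denser graphs are more resilient on average. Corollary 1 shows that this does not extend to designed networks.

Chatterjee [11] proves that translation-invariant nearest-neighbor walks on $\mathbb Z_n^2$ have relaxation time at least of order $n^{4/3}$, so drift helps only by a limited amount. Proposition 2 is a limitation of the same kind. It concerns the Frobenius norm of the resolvent, and it covers all site-dependent elliptic weights, including those with crossing diagonals.

The walk generated by $P$ resembles the unpredictable paths of [12], [13]. Those paths carry memory, and the lifted chains of [10] use additional states. Here each agent keeps one scalar, and the memory is encoded in the position of the walk. We borrow the standard idea of averaging along the directions of a hypercube; see, e.g., [14]. What Proposition 3 adds is a schedule of local exchanges that does so at all scales and from every starting point.

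## V. Conclusion and Future Work

On a two-dimensional network, weight design reduces the error of competition-based averaging from about $\sqrt N$ to $O(\log^2N)$. This requires giving up both reciprocity and the use of all lattice links.

The results are asymptotic, the logarithmic powers are not optimized, and the lower bounds concern the FJ dynamics with a common $\lambda$. It remains to treat random geometric graphs, to let $M$ grow with $N$, and to find good weights without central planning.

## Appendix

From here on, $x$ and $y$ also denote agents, and $\delta_x$ is the unit vector at $x$.

### A. Useful Lemmas

**Lemma A.1** (Hanani–Tutte [17]). *In every general-position drawing of $K_{3,3}$ in the plane, some two edges without a common endpoint cross an odd number of times.*

**Lemma A.2.** *Let $\lambda=1/n$.*

*(i) If $W$ is elliptic, then $G_{mm}\lesssim\log n$ for all $m$.*

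*(ii) If $W$ is reciprocal, then $F\gtrsim n$.*

*(iii) The uniform weights have $F+K\lesssim n$. The weights that put $1/8$ on each lattice link and a further $1/2$ on the right neighbor have $F+K\lesssim\sqrt n$.*

*Proof.* Let $\mathcal E_0(f)$ be the sum of the squared differences of $f$ over lattice links. Let $\xi\in(-\pi,\pi]^2$ range over the Fourier frequencies of the torus.

(i) Take $f=G\delta_m$. Double stochasticity and ellipticity give
$$f_m=f^\top G^{-1}f\gtrsim\lambda\|f\|^2+\mathcal E_0(f).$$
Fourier inversion and Cauchy–Schwarz give
$$
f_m^2\lesssim\big(\lambda\|f\|^2+\mathcal E_0(f)\big)\frac1N\sum_\xi\frac1{\lambda+|\xi|^2}\lesssim f_m\log n .
$$

(ii) We have $f^\top(I-W)f\lesssim\mathcal E_0(f)$, and order $n$ frequencies satisfy $|\xi|^2\le1/n$. By the min–max principle, $L$ has order $n$ eigenvalues bounded below by a positive constant.

(iii) Both $F$ and $K$ are at most $\max_m\|G\delta_m\|^2$, which equals $N^{-1}\sum_\xi|1-(1-\lambda)\hat W(\xi)|^{-2}$. The modulus is $\gtrsim 1/n+|\xi|^2$ in the first case, and $\gtrsim1/n+|\xi_1|+\xi_2^2$ in the second. Summing over $\xi$ gives $O(n)$ and $O(\sqrt n)$, respectively. ∎

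### B. Proof of Lemma 1

Fix $\mathcal M$. Let $H(s)_{im}$ be the probability that the killed walk from $i$ first visits $\mathcal M$ at time $s$, at agent $m$. Put $H=\sum_sH(s)$ and $L'=L-HL_{\mathcal M}$, where $L_{\mathcal M}$ consists of the rows of $L$ indexed by $\mathcal M$.

The entry $L'_{ij}$ is the probability of being killed at $j$ without visiting $\mathcal M$, so $L'$ vanishes outside $\mathcal R\times\mathcal R$. Up to a vanishing transient,
$$
x(k)=L'\theta+H(\theta_{\mathcal M}+v)+\sum_{s\ge0}H(s)\eta(k-s).
$$
Let $C$ equal $1/|\mathcal R|$ on $\mathcal R\times\mathcal R$ and $0$ elsewhere. The matrices $H(s)$ are nonnegative, so $\sum_s\|H(s)\|_{\mathrm F}^2\le\|H\|_{\mathrm F}^2$. The rows of $H$ indexed by $\mathcal M$ form an identity matrix. Hence the error $e_{\mathcal M}$ of this placement satisfies
$$1+e_{\mathcal M}\asymp\|L'-C\|_{\mathrm F}^2+\|H\|_{\mathrm F}^2.$$

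Since $L$ is doubly stochastic, its operator norm is $1$. Therefore $\|L'-C\|_{\mathrm F}$ differs from $\|L\|_{\mathrm F}$ by at most $\|H\|_{\mathrm F}+1$. Also, $H_{im}\le h_{im}\le\sum_{m'}H_{im'}$ gives $\|H\|_{\mathrm F}^2\asymp\max_{m\in\mathcal M}\sum_ih_{im}^2$. Maximizing over $\mathcal M$ proves the first claim.

Hitting probabilities decrease with the killing rate, so $K$ is nonincreasing. For $\lambda'<\lambda$, put $a=(1-\lambda)/(1-\lambda')$. Then
$$L(\lambda')=L(\lambda)\,\frac{a\lambda'I+(1-a)L(\lambda')}{\lambda}.$$
The last factor is doubly stochastic, so $F(\lambda')\le F(\lambda)$. ∎

### C. Proof of Proposition 1

We adapt Nash's entropy method for bounding displacement [15]. The case $\lambda=1$ is trivial, so let $\lambda<1$. Put
$$A=(1-\lambda)W,\qquad \rho=\max_x1/L_{xx},\qquad d=\lceil4K\rceil+1.$$
Fix an agent $o$ and let $g_x=G_{ox}>0$. Note that $\sum_xh_{ox}=\sum_xL_{ox}/L_{xx}\le\rho$.

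*1) A test function.* The set $\{x:h_{xs}>1/2\}$ has at most $4K$ elements. Every $x\ne s$ is linked to an agent with larger $h_{\cdot s}$. Hence this set is connected and lies within distance less than $d$ of $s$.

Consider the rings $S_j=\{x:|x-o|=r+jd\}$ for $j\ge0$, and let $S$ be their union. By averaging, we can choose $r\in\{1,\dots,d\}$ so that $\sum_{s\in S}h_{os}\le\rho/d$.

For each nonempty ring, let $\psi_j=1$ on and outside $S_j$, and let $\psi_j(x)=\max_{s\in S_j}(2h_{xs}-1)_+$ on and inside it. The two definitions agree on $S_j$. Moreover, $\psi_j$ vanishes where $|x-o|\le r+(j-1)d$, so at most one $\psi_j$ varies along any link. Thus $a=\sum_j\psi_j$ satisfies $a_o\le1$ and $a_x\ge|x-o|/d-1$, and on every link
$$
(a_x-a_y)^2\le4\sum_{s\in S}(h_{xs}-h_{ys})^2 .
$$

For $f=h_{\cdot s}$ we have $(I-A)f=\delta_s/G_{ss}$ and
$$
\sum_yA_{xy}(f_y-f_x)^2\le2f_x[(I-A)f]_x-[(I-A)f^2]_x .
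$$
Summed against $g$, the right side gives $2h_{os}-h_{os}^2$. Therefore
$$
\sum_{x,y}g_xA_{xy}(a_x-a_y)^2\le8\rho/d. \tag{C.1}
$$

*2) Displacement.* By symmetry, every vector $f$ satisfies
$$
f_o-\sum_xL_{ox}f_x=\tfrac12\sum_{x,y}A_{xy}(g_x-g_y)(f_x-f_y). \tag{C.2}
$$
For $f=\log g$, the left side equals $\log L_{oo}$ plus the entropy of row $o$ of $L$. It is thus at most $\log N$. The logarithmic mean is at most the arithmetic mean, so
$$\sum_{x,y}A_{xy}\frac{(g_x-g_y)^2}{g_x+g_y}\le\log N.$$
Now apply (C.2) with $f=a$, and use Cauchy–Schwarz and (C.1). This gives
$$
\sum_xL_{ox}|x-o|\le2d+2\sqrt{d\rho\log N}.
$$

*3) Conclusion.* Put $b=K^2+K\rho\log N$. By Markov's inequality, every row of $L$ has half of its mass on $O(b)$ agents. So every row has squared norm $\gtrsim1/b$, and $F\gtrsim N/b$.

Choose $o$ with $L_{oo}=1/\rho$. Then $K\ge\rho^2\sum_xL_{xo}^2\gtrsim\rho^2/b$. Since $K\ge1$, this forces $\rho\lesssim K^2\log N$. Hence $b\lesssim K^3\log^2N$. ∎

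### D. Proof of Proposition 2

Let $\lambda=1/n$. For a sufficiently large constant $C_0=C_0(w)$, put
$$
B=C_0\log n,\qquad t=\lfloor n/(100B^3)\rfloor,\qquad T=2B^3t\le n/50 .
$$
The *weight* $\mu(\gamma)$ of a path $\gamma$ is the product of the entries of $W$ along it.

A *channel* $c$ consists of two sets $\beta_c,\alpha_c$, possibly equal, and a set $D_c$ disjoint from both. Each of $\beta_c$ and $\alpha_c$ must be connected by lattice links. A *$c$-arc* is a path that starts in $\beta_c$, ends in $\alpha_c$, and has all its other vertices in $D_c$.

**Lemma D.1** (Many long arcs). *There is a family of channels such that each agent lies in at most six sets $D_c$, and the total weight of the pairs $(c,\gamma)$, with $\gamma$ a $c$-arc of length in $[t,T]$, is $\gtrsim N/(tB^3)$.*

*Proof.* Let $X$ be the unkilled walk. Fix an agent $o$, let $\tau_o$ be its hitting time, and set $u(x)=\mathbb E_x(1-1/t)^{\tau_o}$. Then $u\ge(1-1/t)Wu$, with equality off $o$. Double stochasticity gives $\sum_xu(x)\le t$. Ellipticity gives $u(x)\ge q\,u(y)$ for linked agents, where $q=w^2/4$.

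Define the height $\ell=-\log_Bu$. It changes by at most $\epsilon=\log_B(1/q)<1/4$ along a link. Every $x\neq o$ is linked to an agent of smaller height, so each set $\{\ell\le k\}$ with $k\ge0$ is connected by links.

Write $S^+$ for a set $S$ together with all agents linked to it. If $S$ is connected by links, then $S^+$ is connected by lattice links. Put $A_k=\{\ell\le k\}^+$ and $U_k=\{\ell\ge k\}^+$.

*Stays.* Start $X$ at $o$ and cut its trajectory into *stays*, the first of which is at level $0$. A stay at level $k$ ends when the walk enters $A_{k-1}$ or $U_{k+1}$. The next stay is then at level $k-1$ or $k+1$, respectively. In the first case we call the stay a *descent*.

A stay at level $k$ starts in $A_k$, at a height within $\epsilon$ of $k$. It remains in $\{k-1<\ell<k+1\}$, including at its last vertex. Conditionally on the past, we have two estimates.

- A stay at level $k\ge1$ has mean duration at most $B^2t$. Indeed, $Wu-u\ge B^{-k-1}/t$ before it ends, while $u\le B^{-k+1}$ throughout. So it lasts more than $B^3t$ steps with probability at most $1/B$.
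- A stay is a descent shorter than $t$ steps with probability at most $4/(q^2B)$. Indeed, a descent multiplies $u$ by at least $q^2B$, and $(1-1/t)^su(X_s)$ is a supermartingale.

Consider the first $J$ stays, of total duration $\mathcal T$, and let $J\to\infty$. The strong law of large numbers applies, because stays are driven by a finite Markov chain.

Stays at level $0$ remain in $\{\ell<1\}$, which has at most $Bt\le N/2$ agents. Hence $J\ge(1-o(1))\mathcal T/(2B^2t)$. Each stay at level $0$ starts in the nine-point set $A_0$, so there are at most $J/B$ of them. Finally, levels are bounded, so $J/2+O(1)$ stays are descents.

*Good descents.* We use a heavy-path argument, in the manner of [16]. To a stay at level $k$, associate the link-component of $\{\ell>k-1\}$ that contains it. Along a run of consecutive descents, these components are nested and increasing.

Call a descent *good* in either of two cases:

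1. It is the first of its run.
2. The two preceding stays are descents, and the component $C'$ of the earlier one contains more than half of the current component $C$.

A run has at most $1+2\log_2N$ descents that are not good. Thus there are $\gtrsim J/\log n$ good descents.

Discard a good descent if it is shorter than $t$. Discard it also if it or the preceding stay is longer than $B^3t$ or is at level $0$. This removes $O(J/B)$ descents, with a constant independent of $C_0$. For large $C_0$, there remain $\gtrsim J/\log n\gtrsim\mathcal T/(tB^3)$ good descents.

*Channels.* For each level $k\geq1$ and each link-component $C$ of $\{\ell>k-1\}$, put $\alpha=A_{k-1}$. Take either $\beta=\alpha$ or $\beta=(C')^+$, where $C'$ is a link-component of $\{\ell>k+1\}$ that contains more than half of $C$. There is at most one such $C'$. Put
$$D=\{x\in C:\ell(x)<k+2\}\setminus(\alpha\cup\beta).$$
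Each agent lies in at most six such sets.

Take a remaining good descent, with $\beta=\alpha$ in case 1 and $\beta=(C')^+$ in case 2. The preceding stay starts in $\beta$. The descent itself avoids $\alpha\cup\beta$ until it ends in $\alpha$, because $(C')^+\subseteq U_{k+1}$. In case 2, the preceding stay also avoids $\alpha$. Hence the trajectory from the last earlier visit to $\beta$ until the end of the descent is an arc of this channel, of length in $[t,T]$.

Different descents give arcs that end at different times. Every fixed path $\gamma$ occurs in $X$ with asymptotic frequency $\mu(\gamma)/N$, which proves the lemma. ∎

Let $\Gamma_c$ be the set of $c$-arcs of length in $[t/2,2T]$, and let $\Gamma$ be the disjoint union of these sets.

Fix $x\in D_c$. The paths from $x$ that are stopped on leaving $D_c$ have total weight at most one. The same holds backward in time, since $W^\top$ is stochastic. Consequently:

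- the arcs of $\Gamma$ visit each agent with total weight $O(1)$, counting multiplicity;
- $\mu(\Gamma)\lesssim N/t$;
- the $c$-arcs with a given start, or with a given end, have total weight at most one.

Lemma D.1 also gives $\mu(\Gamma)\ge1$.

*Crossing numbers.* Draw links as straight segments, and fix a tiny generic vector $\zeta$. For directed links $e,e'$, let $\sigma(e,e')$ be the average of the signed crossing numbers of $e$ with $e'+\zeta$ and with $e'-\zeta$.

The form $\sigma$ is antisymmetric, is bounded by one, and vanishes unless the segments meet. Extend it bilinearly to paths and flows. For two $c$-arcs without a common endpoint, $\sigma(\gamma,\gamma')$ is their algebraic intersection number, since neither passes through an endpoint of the other.

Call two arcs of the same channel *entangled* if they share an endpoint or if $\sigma(\gamma,\gamma')\ne0$. Let $\Xi$ be the sum of $\mu(\gamma)\mu(\gamma')$ over all entangled pairs in $\Gamma$.

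**Lemma D.2** (Meeting forces crossing). *$\Xi\,\|G\|_{\mathrm F}^2\gtrsim N^2/B^{12}$.*

*Proof.* For $x\in D_c$, a *past* is a path from $\beta_c$ to $x$, and a *future* is a path from $x$ to $\alpha_c$. Both are required to have their other vertices in $D_c$ and length in $[t/4,T]$. Let $g_c(x)$ be the total weight of the pasts times that of the futures.

Each arc counted in Lemma D.1 splits into a past and a future in at least $t/3$ ways. Thus $\sum_{c,x}g_c(x)\gtrsim N/B^3$. There are at most $6N$ pairs $(c,x)$, so
$$
\sum_{c,x}g_c(x)^2\gtrsim N/B^6 . \tag{D.1}
$$

Take any three pasts $a_1,a_2,a_3$ and three futures $b_1,b_2,b_3$ at $(c,x)$. We claim that some pair $a_ib_j$, $a_kb_l$ with $i\ne k$ and $j\ne l$ is entangled.

This is clear if two of the six outer endpoints coincide. Otherwise, the nine arcs $a_ib_j$ draw $K_{3,3}$. They stay within distance $n/50$ of $x$, so the drawing lies in a planar patch. No arc passes through any of the six endpoints except at its own ends. A small perturbation and Lemma A.1 then give a pair with odd intersection number.

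There are $18$ candidate pairs. Sample the pasts and futures independently, proportionally to their weights. By symmetry, $a_1b_1$ and $a_2b_2$ are entangled with probability at least $1/18$.

Let $I(\gamma,\gamma')$ count the pairs of interior times at which $\gamma$ and $\gamma'$ visit the same agent. By (D.1),
$$
\sum_{\text{entangled}}\mu(\gamma)\mu(\gamma')I(\gamma,\gamma')\gtrsim N/B^6 .
$$

Put $\hat G=\sum_{s\le2T}W^s$, so that $\hat G\lesssim G$ entrywise. The arcs of $\Gamma_c$ with marked interior visits to $x$ and $y$ have total weight at most $\hat G_{xy}+\hat G_{yx}$. Hence
$$
\sum_c\sum_{\gamma,\gamma'\in\Gamma_c}\mu(\gamma)\mu(\gamma')I(\gamma,\gamma')^2\le6\sum_{x,y}(\hat G_{xy}+\hat G_{yx})^2\lesssim\|G\|_{\mathrm F}^2 .
$$
Cauchy–Schwarz concludes the proof. ∎

**Lemma D.3** (Crossings are rare). *$\Xi\lesssim\Delta$, where $\Delta=N\sqrt{(\log n)/t}$.*

*Proof.* Pairs with a common endpoint contribute at most $4\mu(\Gamma)\lesssim\Delta$. We treat the other pairs in three steps.

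*1) Labels.* Suppose two arcs of $\Gamma_c$ have the same first link and the same last link. Their difference is a cycle in a planar patch, made of links inside $D_c$. Such links do not meet the lattice links inside $\alpha_c$ or $\beta_c$. So the winding number of the cycle is constant on $\alpha_c$ and constant on $\beta_c$. Up to a fixed sign, the difference of these two constants is the value of $\sigma$ between the cycle and any $c$-arc.

Label each arc by its channel, first link, last link and length, and by this winding difference relative to a fixed reference arc with the same channel and end links. The winding difference is $O(T)$, so there are $N^{O(1)}$ labels. For arcs of the same channel, $\sigma(\gamma,\gamma')$ depends only on their labels.

For a label $z$, let $\mu(z)$ be the total weight of its arcs. Let $\phi_z(x,y)$ be their weighted number of steps from $x$ to $y$. For entangled labels without a common endpoint, $|\sigma(\phi_z,\phi_{z'})|\ge\mu(z)\mu(z')$. It therefore suffices to prove
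$$
\sum_{z,z'}|\sigma(\phi_z,\phi_{z'})|\lesssim\Delta. \tag{D.2}
$$

*2) Entropy.* Put $p_z(x)=\sum_y\phi_z(x,y)$ and $Q_z(x,y)=\phi_z(x,y)/p_z(x)$. Note that $\sum_zp_z(x)\lesssim1$. Let $Q_z(\gamma)$ be the product of $Q_z$ along $\gamma$.

All arcs with label $z$ have the same start and length, so $\sum_{\gamma\in z}Q_z(\gamma)\le1$. Jensen's inequality gives
$$
\sum_{x,y}\phi_z(x,y)\log\frac{Q_z(x,y)}{W_{xy}}=\sum_{\gamma\in z}\mu(\gamma)\log\frac{Q_z(\gamma)}{\mu(\gamma)}\le\mu(z)\log\frac1{\mu(z)} .
$$
There are $N^{O(1)}$ labels and $1\le\mu(\Gamma)\lesssim N/t$. So the sum of the right side over $z$ is $\lesssim(N/t)\log n$. Pinsker's inequality at each $(z,x)$, followed by Cauchy–Schwarz, yields
$$
\sum_{z,x,y}|\phi_z(x,y)-W_{xy}p_z(x)|\lesssim\Delta. \tag{D.3}
$$

The same argument for $W^\top$ gives (D.3) with $p_z(x)$ replaced by the inflow $\sum_{x'}\phi_z(x',y)$. Inflows and outflows differ in total by at most $2\mu(\Gamma)$. Writing $p(x)=(p_z(x))_z$, we obtain
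$$\sum_{x,y}W_{xy}\|p(x)-p(y)\|_1\lesssim\Delta.$$
Ellipticity and the triangle inequality then give
$$
\sum_{|x-y|\le2}\|p(x)-p(y)\|_1\lesssim\Delta. \tag{D.4}
$$

*3) Cancellation.* Each link meets $O(1)$ links. By (D.3), replacing $\phi_z(x,y)$ with $W_{xy}p_z(x)$ changes the left side of (D.2) by $O(\Delta)$.

Let $x$ and $x'$ denote the tails of the links $e$ and $e'$. By antisymmetry, the resulting term for $(z,z')$ is the absolute value of
$$
\tfrac12\sum_{e,e'}\sigma(e,e')W_eW_{e'}\big[p_z(x)p_{z'}(x')-p_z(x')p_{z'}(x)\big].
$$
Summed in absolute value over $z$ and $z'$, the bracket is $\lesssim\|p(x)-p(x')\|_1$. Links that meet have $|x-x'|\le2$, so (D.4) proves (D.2). ∎

Lemmas D.2 and D.3 now give
$$
F(1/n)=\frac{\|G\|_{\mathrm F}^2}{N}\gtrsim\frac{\sqrt t}{B^{12}\sqrt{\log n}}\gtrsim\frac{\sqrt n}{\log^{14}n}.\qquad∎
$$

### E. Proof of Proposition 3

Consider $2^k$ *wires*, named by the elements of $\{0,1\}^k$ and arranged in a line. In one *round*, some disjoint pairs of adjacent wires exchange positions. Write $a^{(j)}$ for the name $a$ with bit $j$ flipped, and put $s_j=2^j\log_2n$.

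**Lemma E.1** (Multiscale schedule). *For some $k$ with $2^k\asymp n/\log n$, there is a cyclic schedule of $n$ rounds that returns every wire to its position and has the following property. For each $j\le k$, certain rounds are marked $j$, and no round has two marks. In a round marked $j$, every wire $a$ exchanges with $a^{(j)}$. The gaps between consecutive rounds marked $j$ are $\asymp s_j$.*

*Proof.* Let $D=\log_2n$. Start with one wire and $D$ idle rounds, and repeatedly double the wires. Boundary $b$ lies between positions $b-1$ and $b$. We maintain the property that no boundary is used in two consecutive rounds.

To double, cut the schedule into blocks of between $D$ and $2D$ rounds. Replace each wire $a$ by two adjacent twins $0a,1a$. Replace an exchange at boundary $b$ in round $r$ of a block by the following exchanges:

- at boundary $2b$ in round $2r-1$;
- at boundaries $2b-1$ and $2b+1$ in round $2r$;
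- at boundary $2b$ in round $2r+1$.

These exchange the two pairs of twins and preserve the order within each pair. The middle round exchanges wires with equal new bits, so it inherits the mark, with its index increased by one.

The exchanges within each new round are disjoint. In even rounds, this holds because the old boundaries differ by at least two. In odd rounds, it holds because consecutive old rounds use different boundaries.

After each block, append three rounds: exchange all twins, idle, and exchange all twins again. Give the first of them mark $1$. New rounds alternate between even and odd boundaries, so the maintained property persists. Every wire still returns to its position.

A block of $d$ rounds becomes $2d+4$ rounds. New marks therefore have gaps in $[2D,8D]$. An old gap $g\ge D$ becomes a gap in $[2g,2g(1+4/D)]$.

After $k\le D$ doublings, the gaps of mark $j$ lie in $[s_j,4e^4s_j]$, and the length lies in $[2^kD,e^22^kD]$. Take the largest $k$ with $e^22^kD\le n$. Inserting at most $15$ idle rounds after each round makes the length exactly $n$. ∎

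Split the torus into horizontal bands of $2^k$ rows. In each band, let column $x$ hold the wires in their order before round $x$. The agents of a band are then pairs $(x,a)\in\mathbb Z_n\times\{0,1\}^k$.

Given numbers $\omega_j\in(0,1/2]$, define $P$ as follows.

- If round $x$ is unmarked, agent $(x,a)$ puts weight $1$ on $(x+1,a)$.
- If round $x$ is marked $j$, it puts weight $1-\omega_j$ on $(x+1,a)$ and weight $\omega_j$ on $(x+1,a^{(j)})$.

This matrix is doubly stochastic and supported on links.

For $\xi\in\{0,1\}^k$, the matrix $P$ acts on functions $f(x)(-1)^{\xi\cdot a}$ by $f(x)\mapsto\chi_\xi(x)f(x+1)$. Here $\chi_\xi(x)=1-2\omega_j$ if round $x$ is marked $j$ and $\xi_j=1$, and $\chi_\xi(x)=1$ otherwise.

For $W=P$ or $W=(P+P^\top)/2$, let $G_\xi$ be the corresponding block of $G$. For $m=(x,a)$, Parseval's identity gives
$$
\|G\delta_m\|^2=2^{-k}\sum_\xi\|G_\xi\delta_x\|^2. \tag{E.1}
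$$
For $\xi\ne0$, let $j(\xi)$ be the least $j$ with $\xi_j=1$. A fraction $2^{-j}$ of all vectors $\xi$ has $j(\xi)=j$.

*1) Directed weights.* Take $W=P$, $\omega_j=1/2$ and $\lambda=1/n$. If $j(\xi)=j$, then $\chi_\xi$ vanishes at every round marked $j$. So $G_\xi\delta_x$ has $O(s_j)$ nonzero entries, each at most one. All entries of $G_0$ are at most $2$. By (E.1),
$$
\|G\delta_m\|^2\lesssim\sum_{j\le k}2^{-j}s_j+2^{-k}n\lesssim\log^2n .
$$
Both $F$ and $K$ are at most $\max_m\|G\delta_m\|^2$, which proves the first claim.

*2) Reciprocal weights.* Take $W=(P+P^\top)/2$ and
$$r=\sqrt n,\qquad\lambda=r^{-3},\qquad\omega_j=\frac{s_j}{r^2+s_j^2}\le\frac14.$$
The quadratic form of $G_\xi^{-1}$ is
$$
q_\xi(f)=\lambda\|f\|^2+\frac{1-\lambda}2\sum_x\Big[\chi_\xi(x)(f_x-f_{x+1})^2+(1-\chi_\xi(x))(f_x^2+f_{x+1}^2)\Big].
$$
Let $j=j(\xi)$, and write $\nabla f$ for the vector of consecutive differences. Summing over the gaps between rounds marked $j$ gives
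$$
\|f\|^2\lesssim s_j\sum_{x\text{ marked }j}f_x^2+s_j^2\|\nabla f\|^2\lesssim(r^2+s_j^2)\,q_\xi(f).
$$
Thus $\|G_\xi\|\lesssim d_\xi^2$, where $d_\xi=\min\{r+s_{j(\xi)},r^{3/2}\}$ and $d_0=r^{3/2}$.

For $1\le d\le n$ we have $f_x^2\lesssim\|f\|^2/d+d\|\nabla f\|^2$. Taking $d=d_\xi$ gives $f_x^2\lesssim d_\xi q_\xi(f)$, and hence $G_\xi(x,x)\lesssim d_\xi$. It follows that
$$\|G_\xi\delta_x\|^2\le\|G_\xi\|\,G_\xi(x,x)\lesssim d_\xi^3.$$
By (E.1),
$$
\|G\delta_m\|^2\lesssim r^3+\log n\sum_j\frac{\min\{s_j,r^{3/2}\}^3}{s_j}+2^{-k}r^{9/2}\lesssim r^3\log n .
$$
Since $N=r^4$, we get $F\lesssim\lambda^2Nr^3\log n=r\log n$.

Finally, let $f$ be the tent function of height one and half-width $r$, centered at $m$ and supported on the wire through $m$. Its support meets $O(1+r/s_j)$ rounds marked $j$. Therefore
$$
f^\top G^{-1}f\lesssim\lambda r+\frac1r+\sum_{j\le k}\Big(1+\frac r{s_j}\Big)\omega_j\lesssim\frac{\log n}r .
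$$
Thus $G_{mm}\ge f_m^2/(f^\top G^{-1}f)\gtrsim r/\log n$, and
$$K=\max_m\frac{\|G\delta_m\|^2}{G_{mm}^2}\lesssim r\log^3n.\qquad∎$$
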